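\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{A nearly square-root lower bound for linearly constrained convex optimization with small black-box blocks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether another search direction, or another method altogether, can improve the interior point bound $O(\sqrt n\log\frac n\epsilon)$ for linearly constrained convex optimization. The constraints are known, computation is free, and the unknown objective is a sum of smooth convex terms on disjoint blocks of polylogarithmic size. For every $\eta>0$, all large $n$ and all $\epsilon\le n^{-4}$, we prove that every randomized method needs $n^{1/2-\eta}\log\frac1\epsilon$ rounds, even if each round gives all derivatives at polynomially many points.\\
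The bound $n^{1/2-\eta}$ persists when, in each round, every block answers an arbitrary question with polynomially many bits. This covers block barrier methods and decomposition methods in finite precision. If polynomially many auxiliary variables are allowed, $N$ blocks of constant size require $N^{1/2-\eta}$ rounds.
\end{abstract}

\section{Introduction}

Since Karmarkar's algorithm of 1984 \cite{Kar}, interior point methods (IPMs) have been compared through their iteration bounds. In 1988, Renegar \cite{Ren} obtained the bound $O(\sqrt n\log\frac n\epsilon)$ for linear programming. In 2003, Darvay \cite{Dar} derived new directions by applying $\psi(t)=\sqrt t$ to the centering equation. Zhang et al.\ \cite{ZBW} carried them over to linearly constrained convex optimization (LCCO), and Kheirfam and Nasrollahi \cite{KN} considered the powers $\psi(t)=t^{r/2}$. Recently, Kraria, Merikhi and Benterki \cite{KMB} studied these powers for (LCCO) and asked which one gives the best complexity. In all these works, changing the direction changes only the constant in front of $\sqrt n$.

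For a nonlinear objective, such a bound needs a structural hypothesis. The Newton step in \cite{KMB} linearizes the dual equation, so a small complementarity product need not certify accuracy when the objective is not quadratic. In fact, Nemirovski and Yudin \cite{NY} showed that a general convex objective requires of the order of $n\log\frac1\epsilon$ evaluations. The usual hypothesis is that the objective is a sum of terms with few variables each. Monteiro and Adler \cite{MA} treated a class of separable objectives in 1990. The universal barrier of Nesterov and Nemirovskii \cite{NN}, applied to the epigraph of each term, gives $O(\sqrt n\log\frac n\epsilon)$ Newton steps for arbitrary convex terms. Each step asks every term for the derivatives of its own barrier. In 2022, Dong et al.\ \cite{DJLPY} showed that $O(n\log\frac n\epsilon)$ subgradients of single terms suffice. This is only a logarithmic number per variable, but their calls are sequential. If they could be made simultaneously, the factor $\sqrt n$ would disappear from the number of rounds.

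The known lower bounds are of two kinds. The first kind restricts the method, for example to primal-dual steps \cite{TY}, to a neighborhood of the central path \cite{DNT}, or to first-order steps that use the constraints through matrix products \cite{Yar}. The second kind allows any method that makes polynomially many evaluations per round. In 1994, Nemirovski \cite{Nem} proved that about $n^{1/3}\log\frac1\epsilon$ rounds are needed on a box (see also \cite{DG}). In 2019, Bubeck et al.\ \cite{BJLLS} proved that about $\sqrt n$ rounds are needed on a ball. Their hard functions are built from hidden vectors of $\R^n$, and do not split into small terms.

In this paper, we prove a lower bound of the second kind, with exponent arbitrarily close to $\frac12$, for sums of small terms. With blocks of $(\log n)^{O(1/\eta)}$ variables and $\epsilon\le n^{-4}$, every method needs $n^{1/2-\eta}\log\frac1\epsilon$ rounds of evaluations (Theorem \ref{t1}). So no algebraic transformation, kernel function or higher-order correction can lower the power of $n$ or of $\log\frac1\epsilon$ for this class. We then prove the bound $n^{1/2-\eta}$ when the blocks return arbitrary messages of polynomial length (Theorem \ref{t2}). Finally, we reduce the blocks to constant size by adding auxiliary variables (Theorem \ref{t3}). These are bounds on information. They do not apply to objectives given by explicit data, as in linear programming.

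Several ingredients are classical. We use pointer chasing \cite{NW}, the recursive division of a computation \cite{Sav}, and graphs of polynomials as nearly disjoint sets \cite{KS}. The nesting of problems at decreasing scales comes from \cite{NY}, and the idea of a shield comes from \cite{BJLLS}. The new ingredient is a convex program of size about $T^2$ that verifies $T$ consecutive steps of a computation without an exponential growth of the error.

There are four further sections. Section \ref{s2} defines the problems and the methods. Section \ref{s3} builds the hard problems, and Section \ref{s4} proves the lower bounds. Section \ref{s5} concludes.

\section{Methods for (LCCO) with small blocks}\label{s2}

We consider the problem
\begin{equation}\label{P}\tag{P}
\min\ f(x)=\sum_\nu f_\nu(x_\nu)\qquad\text{subject to}\qquad Ax=b,\quad x\ge0,
\end{equation}
where the coordinates of $x\in\R^n$ are divided into disjoint blocks $x_\nu$. An \emph{$\epsilon$-solution} is a feasible point whose value exceeds the optimum by at most $\epsilon$. We call (\ref{P}) \emph{regular} if:
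\begin{itemize}
\item each $f_\nu$ is convex and $C^\infty$ on the whole space, with first partial derivatives in $[-1,1]$;
\item $A$ has full row rank, and each row has at most two nonzero entries, equal to $\pm1$;
\item the feasible set lies in $[0,2]^n$ and contains the vector of ones.
\end{itemize}

A method knows $A$, $b$ and the blocks. It may use randomness and unlimited computation. It learns about $f$ in rounds, each chosen from the answers to the earlier ones. We consider two types of rounds of \emph{width} $Q$.
\begin{itemize}
\item In an \emph{evaluation round}, the method selects $Q$ points of $\R^n$, feasible or not. It receives the value and the derivatives of all orders of every $f_\nu$ at these points.
\item In a \emph{message round}, the method selects for each block an arbitrary map from functions to $\{0,1\}^Q$. It receives the image of $f_\nu$ under this map.
\end{itemize}
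An iteration of the algorithms of \cite{ZBW,KMB} is an evaluation round of width $1$. A message round can return, in finite precision, the derivatives of any barrier built from $f_\nu$, a proximal point of $f_\nu$, or the solution of a Dantzig--Wolfe subproblem \cite{DW}.

A method \emph{solves a class in $R$ rounds} if, on each problem of the class, it uses at most $R$ rounds and returns an $\epsilon$-solution with probability at least $\frac12$. We will fix $A$, $b$ and the blocks, and draw $f$ at random. By averaging, it is then enough to show that deterministic methods succeed with probability less than $\frac12$.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Distances, balls and Lipschitz constants refer to it. Logarithms are natural unless a base is shown.

\section{A verification technique for building hard problems}\label{s3}

Let $p$ be a prime and let $D,L$ be positive integers. The set $\U$ of \emph{states} consists of the $W=p^D$ polynomials of degree less than $D$ in $\Fp[X]$. We draw independent, uniformly random maps $\pi_1,\dots,\pi_T:\U\to\U$, with $T$ given in (\ref{par}) below, and put
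\[
v_0=0,\qquad v_t=\pi_t(v_{t-1})\quad(1\le t\le T).
\]
We want a convex program whose solution reveals $v_T$, while each term depends on at most one map.

A \emph{labelling} consists of vectors $c(u)\in\R^d_+$, an integer $H\ge2$, and linear forms $h_u$ on $\R^{1+d}$ with coefficients in $[-H,H]$, such that
\begin{equation}\label{lab}
h_u(1,c(u))=0,\qquad 1\le h_u(1,c(v))\le H\quad\text{for }v\ne u .
\end{equation}
In the \emph{binary labelling}, $d=H=\lceil\log_2W\rceil$, the $c(u)$ are distinct points of $\{0,1\}^d$, and
\[
h_u(r,c)=\sum_{j:\,c_j(u)=0}c_j+\sum_{j:\,c_j(u)=1}(r-c_j).
\]
For any labelling we set
\begin{equation}\label{par}
\ell=32H^2D,\qquad B=\lfloor p/\ell\rfloor,\qquad T=B^L,\qquad \gamma=\frac1{8B},
\end{equation}
and we assume that $B\ge2$.

\subsection{The tree of claims}

We use a tree in which each node carries a time interval. The root has depth $0$ and interval $[0,T]$. The nodes of depth at most $L$ are \emph{internal}, and those of depth $L+1$ are \emph{leaves}. An internal node cuts its interval into $m$ equal pieces, where $m=B$ at depth less than $L$, and $m=1$ at depth $L$. Its children are indexed by
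\[
(\xi,a)\in\{1,\dots,B\ell\}\times\Fp ,
\]
and the child $(\xi,a)$ carries the piece number $j(\xi)=\lceil m\xi/(B\ell)\rceil$. Since $B\ell\le p$, we may regard the numbers $\xi$ as distinct elements of $\Fp$. The tree has at most $p^{2L+2}$ leaves and $J\le2p^{2L+2}$ nodes.

A \emph{claim} at a node with interval $[s,t]$ is a pair $(u,v)\in\U^2$. It is \emph{true} if $(u,v)=(v_s,v_t)$, \emph{false} if $u=v_s$ and $v\ne v_t$, and \emph{stray} if $u\neq v_s$. For a polynomial $q$, let $e(q)\in\{0,1\}^{\Fp\times\Fp}$ be the indicator of its graph. We encode claims by
\[
E_\nu(u,v)=\begin{cases}
c(v)&\text{if $\nu$ is the root},\\
\bigl(e(u),\,e(u+X^Dv)\bigr)&\text{if $\nu$ is another internal node},\\
\bigl(1,\,c(u),\,c(v)\bigr)&\text{if $\nu$ is a leaf}.
\end{cases}
\]
Each node has a vector of variables $z_\nu$ of the same dimension as $E_\nu$. We write $z$ for all these variables, and $y$ for those of the root.

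Let $\nu$ be internal. A sequence of states $(u_0,\dots,u_m)$ defines a \emph{generator}, which gives the following values to $z_\nu$ and to the variables of the children $\mu$ of $\nu$:
\begin{equation}\label{gen}
z_\nu=E_\nu(u_0,u_m),\qquad
z_\mu=\begin{cases}E_\mu\bigl(u_{j(\xi)-1},u_{j(\xi)}\bigr)&\text{if }\mu=(\xi,u_0(\xi)),\\0&\text{otherwise.}\end{cases}
\end{equation}
At the root, $P_\nu$ is the convex hull of the generators with $u_0=v_0$. At the other internal nodes, $P_\nu$ is the convex hull of all generators and the origin. These polytopes do not depend on the maps.

The maps enter only at the leaves. On $\R^{1+2d}$ we define
\begin{align*}
\lambda_{u,v}(r,c,c')&=h_v(r,c')-2H\,h_u(r,c),\\
\chi&=\max\Bigl\{0,\ \max_{u\ne u'}\ \max_{v,v'}\ \tfrac12\bigl(\lambda_{u,v}+\lambda_{u',v'}\bigr)\Bigr\}.
\end{align*}
The function $\chi$ is the shield. Given $\tau>0$, a leaf $\mu$ with interval $[t-1,t]$ has the convex cost
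\begin{equation}\label{leaf}
\varphi_\mu(z_\mu)=\max\Bigl\{\chi(z_\mu)+\tau,\ \max_{u\in\U}\lambda_{u,\pi_t(u)}(z_\mu)\Bigr\}.
\end{equation}
The coefficients of $\lambda_{u,v}$ are at most $H+2H^2\le p$ in absolute value. Hence $\lambda_{u,v}$, $\chi$ and $\varphi_\mu$ are $p$-Lipschitz.

The root is \emph{active}. If an active internal node has interval $[s,t]$, its children $(\xi,v_s(\xi))$ are active. No other node is active. The \emph{honest point} $z^*$ encodes the true claim at every active node and vanishes elsewhere. In particular $y^*=c(v_T)$. The honest point satisfies the constraint $P_\nu$ of every internal node: it gives the generator of the true states at an active node, and the origin at an inactive one.

\begin{remark}
In a convex combination, stray claims can conceal false ones. The children used in (\ref{gen}) depend only on the first state $u_0$. So a sequence with a wrong first state meets fewer than $D$ active children over all the pieces together, whatever its other states are. This is why one level of the tree multiplies the time by $B$ and the size by only about $(B\ell)^2$.
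\end{remark}

\subsection{The multipliers}

For a polynomial $q$ and $w\in\R^{\Fp\times\Fp}$, let $\Delta_q(w)=\frac1p\sum_{\xi\in\Fp}\sum_{a\ne q(\xi)}w_{\xi,a}$. To an active node $\nu$ with interval $[s,t]$ we attach the affine function
\[
\lambda_\nu(z_\nu)=\begin{cases}
h_{v_T}(1,y)/H&\text{at the root},\\
\Delta_{v_s+X^Dv_t}(w')-(1+\gamma)\Delta_{v_s}(w)&\text{at another internal node, where }z_\nu=(w,w'),\\
\lambda_{v_s,v_t}(z_\nu)&\text{at a leaf}.
\end{cases}
\]
The root has weight $\omega_\nu=1$. A child $\mu$ of $\nu$ has weight $\omega_\mu=4\omega_\nu/\ell$ if it is internal, and $\omega_\mu=\omega_\nu/(B\ell)$ if it is a leaf. All weights lie in $(0,1]$. For an active internal node $\nu$, we put
\begin{equation}\label{G}
G_\nu=\sum_{\mu\text{ active child of }\nu}\omega_\mu\lambda_\mu(z_\mu)-\omega_\nu\lambda_\nu(z_\nu).
\end{equation}
This affine function is $p$-Lipschitz.

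\subsection{Hard problems for (LCCO)}\label{s33}

Fix $\eta\in(0,\frac12)$ and an integer $C\ge1$. Let $n$ be large in terms of $\eta$ and $C$. We choose a prime $p$ between $(\log n)^{3/\eta}$ and $2(\log n)^{3/\eta}$, the largest $L$ with $p^{2L+7}\le n$, the smallest $D$ with $p^D\ge n^{C+4}$, and the binary labelling.

Then $H=O(\log n)$ and $D=o(\log n)$, so $2\ell\le p^\eta$ and $B\ge p^{1-\eta}$. Since $p^L\ge\sqrt n/p^5$, we get
\begin{equation}\label{T}
16\,n^{1/2-\eta}\log n\le T\le\sqrt n,\qquad W\ge n^{C+4}.
\end{equation}
Let $z_{[\nu]}$ consist of $y$, of $z_\nu$, and of the variables of the children of $\nu$. It has at most $k=3p^4$ coordinates. We put
\[
\sigma=\frac1{dJ},\qquad\tau=\frac\sigma{32},\qquad\rho=n^{-2}.
\]
For large $n$ we have
\begin{equation}\label{small}
k\le(\log n)^{13/\eta},\qquad 2kJ\le n,\qquad 8kp\rho\le\tau .
\end{equation}

For an internal node, let $\varphi_\nu$ be $p$ times the distance from the variables of $\nu$ and of its children to $P_\nu$. For every node, let $\delta_\nu$ be the distance from $z_{[\nu]}$ to the unit cube. We define two functions of $z_{[\nu]}$:
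\begin{equation}\label{Fs}
F_\nu=\varphi_\nu+2\delta_\nu,\qquad s_\nu=s_\nu^0-\sigma h_{v_T}(1,y),
\end{equation}
where $s^0_\nu=-G_\nu$ at an active internal node, $s^0_\nu=\omega_\nu\lambda_\nu$ at an active leaf, and $s^0_\nu=0$ at an inactive node. Algorithm \ref{alg} places independent copies of this construction, called \emph{stages}, one inside another.

\begin{algorithm}[H]
\caption{Generation of a hard problem for (LCCO)}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} the parameters above and an accuracy $0<\epsilon\le n^{-4}$.
\State $K:=\lfloor\log(1/\epsilon)/(4\log n)\rfloor$, so that $K\ge1$ and $\epsilon\le\rho^{2K}$;
\For{$i=1,\dots,K$}
\State draw new maps $\pi^{(i)}_1,\dots,\pi^{(i)}_T$, and form their $z^{*(i)}$, $F^{(i)}_\nu$ and $s^{(i)}_\nu$;
\EndFor
\State $g^{(K)}_\nu:=F^{(K)}_\nu$ for every node $\nu$;
\For{$i=K-1,\dots,1$ and every node $\nu$}
\State $g^{(i)}_\nu(z):=\max\Bigl\{F^{(i)}_\nu(z),\ s^{(i)}_\nu(z)+2\tau+\rho^2g^{(i+1)}_\nu\bigl((z-z^{*(i)})/\rho\bigr)\Bigr\}$;
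\EndFor
\State \textbf{Output:} for every node $\nu$, the convolution $f_\nu$ of $g^{(1)}_\nu/(2p)$ with a fixed $C^\infty$ probability density supported in the ball of radius $\rho^{2K}$ about the origin.
\end{algorithmic}
\end{algorithm}

Each $f_\nu$ is a function of $z_{[\nu]}$. To obtain the form (\ref{P}), we give each node its own copy $x_\nu$ of $z_{[\nu]}$, and we link the copies of each coordinate by a chain of equations $x_j-x_{j'}=0$. Each of these variables receives a slack variable, with $x_j+\bar x_j=2$. By (\ref{small}), this uses at most $n$ variables. Any remaining ones are fixed by equations $x_j=1$. The slack variables and the fixed variables form blocks of size one with zero cost.

The data $A$, $b$ and the blocks do not depend on the maps. The feasible points correspond to the vectors $z$ with coordinates in $[0,2]$. Lemma \ref{l5}(a) below shows that the problem is regular.

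\section{Theoretical results}\label{s4}

The first three lemmas hold for every labelling and every $\tau>0$.

\begin{lemma}\label{l1}
Let $\nu$ be an active node other than the root. The value of $\lambda_\nu$ on an encoded claim lies in the following set:
\[
\begin{array}{l|ccc}
&\text{true}&\text{false}&\text{stray}\\\hline
\nu\text{ internal}&\{0\}&[\frac12,1]&[-2\gamma,-\frac\gamma2]\\[2pt]
\nu\text{ a leaf}&\{0\}&[1,H]&[-2H^2,-H]
\end{array}
\]
\end{lemma}

\begin{proof}
The second row follows from (\ref{lab}). For the first row, $\Delta_q(e(q'))$ is the fraction of the points of $\Fp$ at which $q$ and $q'$ differ. If $q\ne q'$ have degrees less than $2D$, this fraction lies in $[1-\frac\gamma4,1]$, because
\[
\frac{2D}p\le\frac{2D}{B\ell}=\frac1{16H^2B}\le\frac\gamma4 .
\]
The polynomial $u+X^Dv$ determines $(u,v)$. So a true claim gives $0$, and a false claim gives a value in $[1-\frac\gamma4,1]$. A stray claim gives at least $1-\frac\gamma4-(1+\gamma)\ge-2\gamma$, and at most $1-(1+\gamma)(1-\frac\gamma4)\le-\frac\gamma2$.
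\end{proof}

\begin{lemma}\label{l2}
For every active internal node $\nu$, we have $G_\nu\ge0$ on $P_\nu$ and $G_\nu(z^*)=0$. Moreover, for all $z$,
\begin{equation}\label{id}
\frac{h_{v_T}(1,y)}H+\sum_{\nu\text{ active, internal}}G_\nu=\sum_{\mu\text{ active leaf}}\omega_\mu\lambda_\mu(z_\mu).
\end{equation}
\end{lemma}

\begin{proof}
The identity is the telescoping sum of (\ref{G}). If $\nu$ is not the root, then $G_\nu$ is linear and vanishes at the origin. It remains to consider the generator of a sequence $(u_0,\dots,u_m)$. Let $(u_0^*,\dots,u_m^*)$ be the states $v_t$ at the endpoints of the pieces of $\nu$. If the two sequences are equal, all the claims are true and $G_\nu=0$. This also gives $G_\nu(z^*)=0$. Two cases remain.

\smallskip\noindent\textit{Case 1: $u_0=u_0^*$, and the sequences differ.} Every active child receives a claim, and $\lambda_\nu\le1$. Let $j$ be the first index with $u_j\ne u_j^*$. The claim on piece $j$ is false.

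If $\nu$ has depth less than $L$, each piece has $\ell$ active children. By Lemma \ref{l1},
\[
\frac{G_\nu}{\omega_\nu}\ge\frac4\ell\cdot\ell\Bigl(\frac12-2\gamma B\Bigr)-1=0 .
\]
If $\nu$ has depth $L$, all its $B\ell$ active children receive the false claim. Then $G_\nu/\omega_\nu\ge1-1=0$.

\smallskip\noindent\textit{Case 2: $u_0\ne u_0^*$.} Here $\nu$ is not the root, and its own claim is stray. So $\lambda_\nu\le-\frac\gamma2$. The active child $(\xi,u_0^*(\xi))$ receives a claim only if $u_0(\xi)=u_0^*(\xi)$, which happens for fewer than $D$ values of $\xi$. The other active children contribute $0$.

If $\nu$ has depth less than $L$, then, since $\ell\ge16D$,
\[
\frac{G_\nu}{\omega_\nu}\ge\frac\gamma2-\frac4\ell\cdot2\gamma D\ge0 .
\]
If $\nu$ has depth $L$, then
\[
\frac{G_\nu}{\omega_\nu}\ge\frac\gamma2-\frac{2H^2D}{B\ell}=\frac1{16B}-\frac1{16B}=0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l3}
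Let $\mu$ be a leaf with interval $[t-1,t]$. Then $\varphi_\mu(z_\mu^*)=\tau$. For every $w\in\R^{1+2d}$, there is a state $u$, chosen independently of the maps, such that
\[
\varphi_\mu=\max\bigl\{\chi+\tau,\ \lambda_{u,\pi_t(u)}\bigr\}
\]
on the ball of radius $\tau/(4p)$ about $w$.
\end{lemma}

\begin{proof}
If $\mu$ is inactive, then $z_\mu^*=0$ and $\varphi_\mu(z_\mu^*)=\tau$. Suppose that $\mu$ is active. At $z_\mu^*$, every $\lambda_{u,v}$ is at most $H$, and it is at most $-H$ when $u\ne v_{t-1}$. Hence $\chi(z_\mu^*)=0$. Since $\lambda_{v_{t-1},v_t}(z_\mu^*)=0$, we get $\varphi_\mu(z_\mu^*)=\tau$ again.

By the definition of $\chi$, at most one state $u$ satisfies $\max_v\lambda_{u,v}(w)>\chi(w)$. We take this state if it exists, and $u=0$ otherwise. For $u'\ne u$ and any $v$, the function $\lambda_{u',v}-\chi$ is $2p$-Lipschitz and nonpositive at $w$. So it is less than $\tau$ on the ball, and $u'$ can be dropped from (\ref{leaf}).
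\end{proof}

The next three lemmas use the parameters of Section \ref{s33}.

\begin{lemma}\label{l4}
The function $F_\nu$ is convex, nonnegative and $(p+2)$-Lipschitz, with $F_\nu(z^*)\le\tau$. The function $s_\nu$ is affine and $(p+1)$-Lipschitz, with $s_\nu(z^*)=0$. For all $z$,
\begin{equation}\label{min}
\sum_\nu s_\nu(z)=0,\qquad F_\nu(z)\ge s_\nu(z)+\sigma\|y-y^*\|+\delta_\nu(z).
\end{equation}
\end{lemma}

\begin{proof}
The honest point has coordinates in $\{0,1\}$ and satisfies every $P_\nu$. So the first two assertions follow from (\ref{Fs}) and Lemmas \ref{l1}--\ref{l3}. By (\ref{id}), we have $\sum_\nu s_\nu^0=h_{v_T}(1,y)/d$. Since $J\sigma=1/d$, this gives $\sum_\nu s_\nu=0$.

Next we show that $\varphi_\nu\ge s_\nu^0$. At an active internal node, $-G_\nu$ is $p$-Lipschitz and nonpositive on $P_\nu$. At an active leaf, $\varphi_\nu\ge\max\{0,\lambda_\nu\}\ge\omega_\nu\lambda_\nu$. At an inactive node, $s_\nu^0=0$.

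Finally, the equality $|t|=t+2\max\{0,-t\}$, applied to each term of $h_{v_T}(1,y)$, gives
\[
\|y-y^*\|\le h_{v_T}(1,y)+2\delta_\nu .
\]
As $2\sigma\le1$, we conclude that $F_\nu-s_\nu\ge\sigma h_{v_T}(1,y)+2\delta_\nu\ge\sigma\|y-y^*\|+\delta_\nu$.
\end{proof}

\begin{lemma}\label{l5}
Let $1\le i\le K$, and write $g^{(i)}=\sum_\nu g^{(i)}_\nu$.
\begin{itemize}
\item[(a)] Each $g^{(i)}_\nu$ is convex, nonnegative and $2p$-Lipschitz, and $g^{(i)}_\nu(z^{*(i)})\le1$.
\item[(b)] If $\|y-y^{*(i)}\|\ge\frac14$, then $g^{(i)}_\nu(z)=F^{(i)}_\nu(z)$.
\item[(c)] If $i<K$, then $g^{(i)}(z^{*(i)}+\rho z')\ge2J\tau+\rho^2g^{(i+1)}(z')$ for all $z'$. Equality holds when the coordinates of $z'$ lie in $[0,2]$.
\end{itemize}
\end{lemma}

\begin{proof}
We use descending induction on $i$. The case $i=K$ follows from Lemma \ref{l4}. Let $i<K$. We omit the index $(i)$, and we write $\tilde g_\nu$ for the second entry of the maximum in Algorithm \ref{alg}. This function is convex, with Lipschitz constant at most $p+1+2p\rho\le2p$.

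By the induction hypothesis, $g^{(i+1)}_\nu(z')\le3pk+2p\|z'_{[\nu]}\|$. Also $\|z_{[\nu]}-z^*_{[\nu]}\|\le k+\delta_\nu$. Using (\ref{small}), we obtain
\begin{equation}\label{up}
\tilde g_\nu-s_\nu\le2\tau+3pk\rho^2+2p\rho(k+\delta_\nu)\le4\tau+\delta_\nu .
\end{equation}
In particular $\tilde g_\nu(z^*)\le4\tau\le1$, and (a) follows.

If $\|y-y^*\|\ge\frac14$, then (\ref{min}) gives $F_\nu-s_\nu\ge8\tau+\delta_\nu$. Together with (\ref{up}), this proves (b).

The inequality in (c) is the sum of the inequalities $g_\nu\ge\tilde g_\nu$, because $\sum_\nu s_\nu=0$. Now let $z=z^*+\rho z'$, where $z'$ has coordinates in $[0,2]$. Then $\|z_{[\nu]}-z^*_{[\nu]}\|\le2k\rho$, and Lemma \ref{l4} gives
\[
F_\nu(z)-s_\nu(z)\le\tau+8kp\rho\le2\tau\le\tilde g_\nu(z)-s_\nu(z).
\]
So $g_\nu(z)=\tilde g_\nu(z)$ for every $\nu$, which gives equality.
\end{proof}

For a vector $z$, we put $z^{(1)}=z$ and $z^{(i+1)}=(z^{(i)}-z^{*(i)})/\rho$. Thus $z^{(i)}$ depends only on $z$ and on the stages before $i$. We say that $z$ \emph{reaches stage $i$} if
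\[
\|y^{(i)}-y^{*(i)}\|<\tfrac13 .
\]
The same definitions apply to the vector $x_\nu$ of a single node, since it contains a copy of $y$.

\begin{lemma}\label{l6}
The problem generated by Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(a)] A vector that reaches a stage also reaches all earlier stages.
\item[(b)] Every $\epsilon$-solution reaches stage $K$.
\item[(c)] If $x_\nu$ does not reach stage $i$, then the value and all derivatives of $f_\nu$ at $x_\nu$ can be computed from the stages before $i$ and at most one value $\pi^{(i)}_t(u)$. The pair $(t,u)$ depends only on $\nu$, $x_\nu$ and the stages before $i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If stage $i+1$ is reached, then $\|y^{(i)}-y^{*(i)}\|=\rho\|y^{(i+1)}\|\le\rho(d+1)<\frac13$.

(b) Let $\bar z=\sum_{i=1}^K\rho^{i-1}z^{*(i)}$. Every $\bar z^{(i)}$ has coordinates in $[0,2]$, so $\bar z$ is feasible. Also $\bar z^{(K)}=z^{*(K)}$. We apply Lemma \ref{l5}(c) repeatedly, and then Lemma \ref{l4}:
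\begin{align*}
g^{(1)}(z)-g^{(1)}(\bar z)&\ge\rho^{2K-2}\bigl(g^{(K)}(z^{(K)})-g^{(K)}(z^{*(K)})\bigr)\\
&\ge\frac{\rho^{2K-2}}d\Bigl(\|y^{(K)}-y^{*(K)}\|-\frac1{32}\Bigr).
\end{align*}
The convolution changes each $g^{(1)}_\nu/(2p)$ by at most $\rho^{2K}$. So, for an $\epsilon$-solution, the left side is at most $2p(2J\rho^{2K}+\epsilon)\le6pJ\rho^{2K}$. Hence
\[
\|y^{(K)}-y^{*(K)}\|\le\tfrac1{32}+6pdJ\rho^2<\tfrac13 .
\]

(c) The value and the derivatives are determined by $g^{(1)}_\nu$ on the ball of radius $\rho^{2K}$ about $x_\nu$. By the recursion, they are determined by the stages before $i$ and by $g^{(i)}_\nu$ on the ball of radius $\rho$ about $x_\nu^{(i)}$. Since $\frac13-\rho\ge\frac14$, Lemma \ref{l5}(b) gives $g^{(i)}_\nu=F^{(i)}_\nu$ on this ball. If $\nu$ is internal, $F^{(i)}_\nu$ does not depend on the maps. If $\nu$ is a leaf, Lemma \ref{l3} applies, because $\rho\le\tau/(4p)$.
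\end{proof}

The last two lemmas are standard pointer chasing arguments (see \cite{NW}). We prove the versions that we need.

\begin{lemma}\label{l7}
Suppose that a deterministic procedure makes at most $q$ simultaneous requests per round. Each request either reads a value $\pi_t(u)$ or states a guess for $v_T$. The probability that a correct guess is stated in the first $T$ rounds is at most $T^2q/W$.
\end{lemma}

\begin{proof}
We write a read as $(t,u)$ and a guess as $(T+1,u)$. Let $\mathcal E_t$ be the event that $(t+1,v_t)$ is requested in the first $t$ rounds. The event $\mathcal E_0$ is empty.

Fix $t\ge1$. We condition on all maps other than $\pi_t$, which fixes $v_{t-1}$, and on all values of $\pi_t$ except $\pi_t(v_{t-1})$. These data decide whether $\mathcal E_{t-1}$ occurs. If it does not, they also determine the requests of the first $t$ rounds, while $v_t$ is still uniform. So $\Pr(\mathcal E_t\setminus\mathcal E_{t-1})\le tq/W$. Summing over $t$ gives $\Pr(\mathcal E_T)\le T^2q/W$.
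\end{proof}

\begin{lemma}\label{l8}
Suppose that, in each of $T-1$ rounds, a deterministic procedure selects several functions, each depending on a single map $\pi_t$, and receives their values. If these values have fixed lengths, with a total of at most $S$ bits, then the procedure finds $v_T$ with probability at most $1/W+T\sqrt{S/W}$.
\end{lemma}

\begin{proof}
Let $\Pi_r$ be the answers of the first $r$ rounds. Given $\Pi_r$, the maps are independent, and $\pi_t$ is uniform on the set $Y_{t,r}$ of maps consistent with the answers about $\pi_t$. For $r\ge1$, this set is determined by $\Pi_{r-1}$ and $\pi_t$.

For a set $Y$ of maps, let $\beta(Y,u)$ be the total variation distance between the uniform law on $\U$ and the law of $\pi(u)$, where $\pi$ is uniform on $Y$. By the subadditivity of entropy and Pinsker's inequality,
\[
\frac1W\sum_u\beta(Y,u)\le\Bigl(\frac{\log(W^W/|Y|)}{2W}\Bigr)^{1/2}.
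\]
The expectation of $\log(W^W/|Y_{t,r}|)$ is the mutual information of $\pi_t$ and $\Pi_r$, which is at most $S\log2$. By Jensen's inequality,
\begin{equation}\label{pin}
\mathbb E\,\frac1W\sum_u\beta(Y_{t,r},u)\le\sqrt{S/W}.
\end{equation}

Let $\beta_t=\mathbb E\,\beta(Y_{t,t-1},v_{t-1})$, so that $\beta_1=0$. We condition on $\Pi_{t-1}$ and on all maps other than $\pi_t$. This fixes $v_{t-1}$, and the law of $v_t$ is then at distance $\beta(Y_{t,t-1},v_{t-1})$ from the uniform law.

For $t<T$, the conditioning also fixes $Y_{t+1,t}$. Since $0\le\beta\le1$, inequality (\ref{pin}) gives $\beta_{t+1}\le\beta_t+\sqrt{S/W}$. For $t=T$, the conditioning fixes the output. So the output is correct with probability at most $1/W+\beta_T$.
\end{proof}

\begin{theorem}\label{t1}
Let $\eta\in(0,\frac12)$, let $C\ge1$ be an integer, let $n\ge n_0(\eta,C)$ and let $0<\epsilon\le n^{-4}$. Consider the regular problems (\ref{P}) with $n$ variables and blocks of size at most $(\log n)^{13/\eta}$. Every method that solves this class with evaluation rounds of width $n^C$ needs at least
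\[
n^{1/2-\eta}\log\frac1\epsilon
\]
rounds.
\end{theorem}

\begin{proof}
We run a deterministic method with $R$ rounds on the problem generated by Algorithm \ref{alg}. We count its output as a point selected in round $R+1$. Let $r_0=1$. Let $r_i$ be the first round in which some block $x_\nu$ of a selected point reaches stage $i$, with $r_i=\infty$ if there is none. By Lemma \ref{l6}(a), $r_{i-1}\le r_i$. We call stage $i$ \emph{short} if $r_{i-1}<\infty$ and $r_i<r_{i-1}+T$.

Fix $i$ and condition on the stages before $i$. These stages determine $r_{i-1}$ and all the answers before that round. For $i=1$ this is trivial, and for $i>1$ it follows from Lemma \ref{l6}(c) for stage $i-1$. The maps of stage $i$ are still independent and uniform.

From round $r_{i-1}$ on, we simulate the method by a procedure as in Lemma \ref{l7}. For each selected vector $x_\nu$, the procedure reads at most one value of stage $i$, and answers by the rule of Lemma \ref{l6}(c). It also guesses the state whose label is at distance less than $\frac13$ from the corresponding $y^{(i)}$, if there is one. There cannot be two such states.

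The simulation agrees with the real run up to the selection of the points of round $r_i$, and in that round it states a correct guess. It makes at most $2n^{C+1}$ requests per round. By Lemma \ref{l7} and (\ref{T}), stage $i$ is short with probability at most $2/n^2$.

By Markov's inequality, with probability at least $1-4/n^2$, at most $K/2$ stages are short. If the method also succeeds, Lemma \ref{l6}(b) gives
\[
R+1\ge r_K\ge1+\frac{KT}2 .
\]
So a success probability of at least $\frac12$ forces $R\ge KT/2$. Since $K\ge\log(1/\epsilon)/(8\log n)$, the result follows from (\ref{T}).
\end{proof}

\begin{theorem}\label{t2}
For the class of Theorem \ref{t1} and $\epsilon=n^{-4}$, every method with message rounds of width $n^C$ needs at least $n^{1/2-\eta}$ rounds.
\end{theorem}

\begin{proof}
Here $K=1$, so $g^{(1)}_\nu=F_\nu$ and each $f_\nu$ depends on at most one map. By Lemma \ref{l6}(b), an $\epsilon$-solution reveals $v_T$. In $T-1$ rounds, the method receives $S\le Tn^{C+1}$ bits. By Lemma \ref{l8} and (\ref{T}), it succeeds with probability at most $1/W+n^{-3/4}<\frac12$. So it needs at least $T$ rounds.
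\end{proof}

\begin{theorem}\label{t3}
For every $\eta\in(0,\frac12)$ and every integer $C\ge1$, there is a constant $k_0$ with the following property. For all large $N$, there is a system $Ax=b$, $x\ge0$, of size polynomial in $N$, whose feasible points have coordinates in $[0,N]$. At most $N$ blocks, each of size $k_0$, carry a cost. Every method that finds an $N^{-2}$-solution for all convex $C^\infty$ costs on these blocks, with first partial derivatives in $[-1,1]$, needs at least $N^{1/2-\eta}$ rounds of width $N^C$. This holds for evaluation rounds and for message rounds.
\end{theorem}

\begin{proof}
Let $L=\lceil2/\eta\rceil$, $D=(C+5)(2L+2)$, $d=1+\lceil8D/\eta\rceil$ and $k_0=2d+1$. We take a prime $p$ with $p^{2L+2}\le N\le(2p)^{2L+2}$, and $M=\lceil p^{\eta/8}\rceil$. Since $M^{d-1}\ge W$, we can choose distinct points $\theta(u)\in\{0,\dots,M-1\}^{d-1}$. With $|\cdot|$ the Euclidean norm, we put
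\[
c(u)=\bigl(\theta(u),|\theta(u)|^2\bigr),\qquad
h_u(r,c)=r|\theta(u)|^2-2\sum_{j<d}\theta_j(u)c_j+c_d .
\]
Then $h_u(1,c(v))=|\theta(u)-\theta(v)|^2$, so this is a labelling with $H=dM^2$. We have $\ell=O(p^{\eta/2})$, and thus $B\ge p^{1-\eta}$ for large $N$. Since $(1-\eta)L/(2L+2)>\frac12-\eta$, we obtain
\begin{equation}\label{T3}
N^{1/2-\eta}\le T\le\sqrt N,\qquad N^{C+4}\le W\le N^{C+5}.
\end{equation}

This time, we impose the polytopes $P_\nu$ as constraints. A generator (\ref{gen}) is a sum over $j$ of vectors that depend only on $(j,u_0,u_{j-1},u_j)$. So $P_\nu$ is a linear image of the set of flows of value at most $1$ (exactly $1$ at the root) in a layered network with vertices $(j,u_0,u_j)$. Each network has $O(BW^3)$ arcs. This gives a system $Ax=b$, $x\ge0$, of polynomial size, in which all variables are at most $H\le N$.

Only the leaves carry a cost, and there are at most $N$ of them. We take $\tau=N^{-3}$. The cost $f_\mu$ is the convolution of $\varphi_\mu/p$ with a fixed $C^\infty$ probability density supported in the ball of radius $N^{-4}\le\tau/(4p)$.

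The honest point is feasible. By Lemmas \ref{l2} and \ref{l3}, an $N^{-2}$-solution therefore satisfies
\[
\frac{h_{v_T}(1,y)}H\le\sum_{\mu\text{ leaf}}\varphi_\mu(z_\mu)\le N\tau+2pN^{-3}+pN^{-2}<\frac1{2H}.
\]
The vector $y$ is a convex combination of labels. By (\ref{lab}), we have $h_u(1,y)+h_v(1,y)\ge1$ whenever $u\ne v$. So $v_T$ is the only state $u$ with $h_u(1,y)<\frac12$, and the solution reveals it.

Each $f_\mu$ depends on a single map. By Lemma \ref{l3}, each evaluation of $f_\mu$ reads one value of this map. We apply Lemma \ref{l7} with $q=N^{C+1}$, or Lemma \ref{l8} with $S=TN^{C+1}$. By (\ref{T3}), a method with fewer than $T$ rounds succeeds with probability less than $\frac12$.
\end{proof}

\section{General conclusion}\label{s5}

We have shown that the factor $\sqrt n$ in the complexity of (LCCO) does not come from a poor choice of direction. For black-box objectives with blocks of polylogarithmic size and $\epsilon\le n^{-4}$, every method based on evaluations needs $n^{1/2-\eta}\log\frac1\epsilon$ rounds of polynomial width. Block barrier methods and decomposition methods with messages of polynomial length need $n^{1/2-\eta}$ rounds.

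Three questions remain open. We do not know whether the loss $n^\eta$ can be reduced to a power of $\log n$, or whether the factor $\log\frac1\epsilon$ is also necessary for message rounds. We also do not know whether blocks of constant size give exponents close to $\frac12$ when the auxiliary variables of Theorem \ref{t3} are counted.

\end{document}
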